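\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ones}{\mathbf 1}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Price of Resolution in Safe Feature Elimination:\\
Pass Lower Bounds for the LASSO and Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the number of times a feature matrix must be read in order to eliminate features safely, when the matrix does not fit in memory. Consider a normalized LASSO problem with $m$ observations and $n$ features, and a safe test that removes every feature whose optimality condition holds with margin $\delta\le m^{-O(1)}$. We prove that the test needs
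\[
m^{-o(1)}\cdot\min\{\sqrt m\,\log(1/\delta),\;m\}
\]
passes over the features. This holds for arbitrary randomized procedures with unlimited computing time and $n/m^{9}$ bits of memory, even when the penalty is within one percent of its largest useful value. Thus every further digit of resolution costs about $\sqrt m$ further passes, until the cost of solving the problem exactly is reached. The same bound holds for the sparse support vector machine and for linear programming. For linear programming it matches the better of the interior-point method and Clarkson's algorithm up to the factor $m^{o(1)}$, jointly in the dimension and the accuracy.
\end{abstract}

\section{Introduction}

Given a feature matrix $X=(x_1,\ldots,x_n)\in\reals^{m\times n}$, a response $y\in\reals^m$ and a penalty $\lambda>0$, the LASSO \citep{tib} is the problem
\begin{equation}\label{eq:lasso}
\phi(\lambda):=\min_w\ \tfrac12\|Xw-y\|_2^2+\lambda\|w\|_1 .
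\end{equation}
\citet{safe} showed that many features can be discarded before (\ref{eq:lasso}) is solved, without changing the answer. Their SAFE test reads each feature once. The use they ranked first is for matrices too large to be loaded: their Algorithm~1 alternates between scanning the features and solving a problem small enough for the memory. It took $25$ stages in one of their experiments and $352$ in another, and no general bound was given.

Much work since then has produced sharper tests \citep{dpp,gap}, better schedules of penalties \citep{dass}, and working-set methods \citep{massias}. All of them have a finite resolution. A feature is removed only when its margin in the optimality condition exceeds the current uncertainty about the dual solution, and reducing this uncertainty takes more scans. This raises the question of how many scans a given resolution $\delta$ requires, whatever the test.

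Two upper bounds come from linear programming with $m$ variables and many constraints. The algorithm of \citet{clarkson} finds an exact solution in $O(m\log n)$ passes \citep{akz}. The interior-point method of \citet{ls}, as implemented by \citet{liu}, reaches accuracy $\delta$ in $\widetilde O(\sqrt m\log(1/\delta))$ passes. The published lower bounds we know are much smaller. Following \citet{chanchen}, \citet{akz} showed that $r$ passes need $\Omega(n^{1/2r})$ memory in dimension two, which gives at most logarithmically many passes. \citet{cgw} give high-dimensional bounds for a single pass. The chain constructions of \citet{nem} and \citet{ball} give polynomial bounds, but only for methods that see the data through a local oracle.

In this paper we show that the two upper bounds are essentially the whole story. Any procedure with substantially less than $n$ bits of memory needs $m^{-o(1)}\min\{\sqrt m\log(1/\delta),m\}$ passes. The main point is that the factors $\sqrt m$ and $\log(1/\delta)$ \emph{multiply}. Placing hard problems in separate coordinates, one after another, would give only $\sqrt{m\log(1/\delta)}$. We obtain the product by making the same coordinates carry a new hard problem at every scale. In particular, resolution $2^{-\sqrt m}$ already costs $m^{1-o(1)}$ passes, as much as an exact solution. The result is a worst-case statement, and it concerns wide matrices, with $n$ a sufficiently large power of $m$.

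Section~\ref{sec:main} constructs the hard instances and derives the theorem. Section~\ref{sec:using} applies it to memory-limited and distributed elimination. Section~\ref{sec:general} extends it to linear programming and the sparse support vector machine, and compares it with the upper bounds. Three lemmas are proved in the appendices.

\paragraph{Notation.}
Logarithms are in base two, unless written $\ln$. We write $a_+=\max(a,0)$, and $\F_R$ for the field with $R$ elements. The notation $\widetilde O$ hides powers of $\log(mn)$. We assume throughout that $m$ exceeds a suitable absolute constant.

\section{A lower bound for the LASSO}\label{sec:main}

\subsection{Dual problem and memory-limited tests}

The dual of (\ref{eq:lasso}) is
\begin{equation}\label{eq:dual}
\phi(\lambda)=\max_\theta\ \tfrac12\|y\|_2^2-\tfrac12\|\theta+y\|_2^2\ :\ |\theta^Tx_k|\le\lambda,\quad k=1,\ldots,n .
\end{equation}
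It has a unique solution $\theta^\star$. A feature with $|\theta^{\star T}x_k|<\lambda$ has coefficient zero in every solution of (\ref{eq:lasso}). For $\lambda\ge\lambda_{\max}:=\|X^Ty\|_\infty$, the zero vector is optimal. We call an instance \emph{normalized} if $\|y\|_2\le1$ and $\|x_k\|_2\le1$ for all $k$.

A \emph{procedure with $P$ passes and $S$ bits of memory} is given $m,n,y,\lambda$ and reads the sequence $x_1,\ldots,x_n$ a total of $P$ times. It retains at most $S$ bits from one feature to the next, and its output is write-only. Its computing time and its random bits are free. It is a \emph{$\delta$-SAFE test} if, on every normalized instance and with probability at least $2/3$, it outputs a set ${\cal E}$ such that
\begin{enumerate}
\item[(i)] deleting the features in ${\cal E}$ does not change $\phi(\lambda)$;
\item[(ii)] ${\cal E}$ contains every $k$ with $|\theta^{\star T}x_k|\le\lambda-\delta$.
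\end{enumerate}

\subsection{Basic idea}

We hide a chain of $T$ pointers among the constraints of (\ref{eq:dual}). Following such a chain takes one pass per link. This is the classical source of lower bounds on rounds and passes \citep{nw,gm}. The difficulty is to express a long chain with few variables and without too much loss of precision.

A pointer is stored as a codeword in a group of variables, which we call a register. A fractional solution may mix the correct codeword with wrong ones, and each link amplifies the wrong part. Two devices keep this under control.

The first is \emph{spreading}. Each step has many registers, and earlier pointers determine which one is used. Wrong pointers are then mostly sent to wrong registers, where the true chain does not amplify them. Doing this on a hierarchy of time scales, in the spirit of the tree codes of \citet{schulman}, gives a \emph{window} of about $\sqrt m$ steps that loses only a factor $m^{O(1)}$ in precision.

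The second is \emph{folding}. A window leaves almost all of its registers empty. We therefore store $L$ consecutive windows in the same variables, the $j$-th one at amplitude $\Gamma^{-j}$ with $\Gamma=m^{O(1)}$. Each inequality is relaxed so that it tolerates contents of other amplitudes. A single budget on the fourth powers of the amplitudes prevents a fractional solution from exploiting this relaxation. The result is a chain of about $\sqrt m\,L$ steps at precision $m^{-O(L)}$.

\subsection{Constructing the hidden path}\label{ss:path}

Let $m^{10}\le n\le m^{\log m}$ and $0<\delta\le m^{-60}$. Set
$h=\lfloor\frac14\sqrt{\log m/\log\log m}\rfloor$, and choose primes $R$ and $Q$ with
\[
\tfrac12m^{1/(2h+5)}\le R\le m^{1/(2h+5)},\qquad R^2\le Q\le 2R^2 .
\]
Let $\Delta$ be the largest integer such that $N:=R^{\Delta+1}\le n/m^2$. Then $1\le\Delta\le(\log m)^2$, and for large $m$
\begin{equation}\label{eq:par}
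h\ge3,\qquad R\ge(4\Delta)^{h+1}\ge\max(256,\,20h),\qquad N\ge n/m^3 .
\end{equation}
The complete $R$-ary tree of height $h$ has $W$ nodes, where $R^h\le W\le2R^h$. Define
\[
D=R^h,\qquad \Gamma=R^{4h+4}\le m^2,\qquad
L=\min\Big\{R^{h-3},\Big\lfloor\frac{\log(1/\delta)}{60\log m}\Big\rfloor\Big\},\qquad T=WL .
\]
We have $R^{2h}\ge m/(2^{2h+5}R^5)$ and $\log R=O(\sqrt{\log m\log\log m})$. Hence
\begin{equation}\label{eq:T}
T\ \ge\ 2^{-O(\sqrt{\log m\log\log m})}\,\min\{\sqrt m\log(1/\delta),\,m\},
\qquad \delta\le\Gamma^{-30L}.
\end{equation}

\paragraph{Pointers.}
A pointer is an element of $\Omega=\{0,\ldots,R-1\}^{\Delta+1}$, a set of size $N$. We regard $p\in\Omega$ as the coefficients of a polynomial. Its value at $r\in\F_R$ is $p(r)$, and its value at $i\in\F_Q$, computed in $\F_Q$, is $\tilde p(i)$. In either field, distinct pointers agree at no more than $\Delta$ points; these are Reed--Solomon codes. Fix a subset $\Omega_0\subset\Omega$ of size $\lfloor N/2\rfloor$.

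\paragraph{Times and addresses.}
A time is a pair $t=(j,\nu)$, where $j\in\{0,\ldots,L-1\}$ is its window and $\nu$ is a node of the tree. We number the times $1,\ldots,T$, first by window and then in preorder. If $\nu$ has children $\nu_0,\ldots,\nu_{R-1}$, we call $t$ internal and write $t_r=(j,\nu_r)$.

An \emph{address} at time $t$ is a word over $\F_R$ whose length is the depth of $\nu$. A \emph{state} at time $t$ is a pair $(a,p)$ of an address and a pointer. The set ${\cal U}_t$ of states satisfies $N\le|{\cal U}_t|\le DN$. A sequence of pointers $p_1,\ldots,p_T$ determines a \emph{path} of states $u_t=(a_t,p_t)$: roots have the empty address, and
\[
a_{t_r}=(a_t,\,p_t(r)).
\]

\paragraph{Cells.}
There are $WD$ cells, $D$ for each node $\nu$. For each time $t=(j,\nu)$, let $\pi_t$ be an injection from the addresses at time $t$ into the cells of $\nu$. The $L$ roots are given distinct cells. All the other injections are uniformly random and independent.

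We now draw the pointers in order of time. At an internal time $t$, call $p$ \emph{admissible} if none of the cells $\pi_{t_r}(a_t,p(r))$, $r\in\F_R$, was visited by the path in an earlier window. At a leaf every pointer is admissible. If at least $N/2$ pointers are admissible, $p_t$ is uniform among them. Otherwise we declare a \emph{failure}, and $p_t$ is uniform on $\Omega$. In both cases
\begin{equation}\label{eq:minent}
\PP(u_t=u\mid\pi,u_1,\ldots,u_{t-1})\le2/N\quad\text{for every }u .
\end{equation}
The last pointer $p_T$ belongs to a leaf, so it is uniform and independent of everything before it. If there is no failure, the $T$ cells $\pi_t(a_t)$ are distinct.

Failures are rare. At an internal time $t$, call $(r,\ell)\in\F_R^2$ blocked if $\pi_{t_r}(a_t,\ell)$ was visited in an earlier window. A blocked pair excludes $N/R$ pointers, so a failure requires more than $R/2$ blocked pairs. The maps $\pi_{t_r}$ have not been consulted before time $t$. Revealing their values one at a time, each pair is blocked with conditional probability at most $L/(D-R)\le2/R^3$. By a union bound and (\ref{eq:par}),
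\begin{equation}\label{eq:fail}
\PP(\text{some failure})\le T\,(R^2\cdot2/R^3)^{R/2}\le R^{2h}R^{-R/4}\le0.01 .
\end{equation}

Finally, for $t=1,\ldots,T-1$, we draw independent uniformly random functions $f_t:{\cal U}_t\to{\cal U}_{t+1}$, subject only to $f_t(u_t)=u_{t+1}$.

\subsection{Constructing the inequalities}\label{ss:ineq}

For now, give each time $t$ and address $a$ its own register $V_{t,a}\in\reals^{Q\times Q}$. The \emph{mass} of a register and its \emph{score} for a pointer $p$ are the linear forms
\[
\mu(V)=\frac1Q\sum_{i,i'\in\F_Q}V(i,i'),\qquad
\sigma_p(V)=\frac1Q\sum_{i\in\F_Q}V(i,\tilde p(i)).
\]
The codeword $C_p$ has ones at the entries $(i,\tilde p(i))$ and zeros elsewhere. Thus $\mu(C_p)=\sigma_p(C_p)=1$, and $0\le\sigma_p(C_{p'})\le\Delta/Q$ for $p'\ne p$. Put
\[
\alpha_s=\frac{(4\Delta)^{s-h}}{2R},\qquad s=0,\ldots,h .
\]
By (\ref{eq:par}), $\Delta/Q\le\alpha_0/2$. For each time $t$ and each state $(a,p)\in{\cal U}_t$, write $\mu=\mu(V_{t,a})$ and $\sigma=\sigma_p(V_{t,a})$, and impose
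\begin{align}
&\sigma\le\mu\le1, &&\label{eq:box}\\
&\textstyle\sum_{r\in\F_R}\mu\big(V_{t_r,(a,p(r))}\big)\le R\sigma+\Delta(\mu-\sigma) &&\text{if $t$ is internal},\label{eq:spread}\\
&\sigma_{p'}(V_{t+1,a'})\ge\sigma-\alpha_0(\mu-\sigma) &&\text{if $t<T$, with }(a',p')=f_t(a,p),\label{eq:link}\\
&\sigma\ge1 &&\text{if $t=1$ and }(a,p)=u_1,\label{eq:start}\\
&\sigma\le1/2 &&\text{if $t=T$ and }p\in\Omega_0.\label{eq:end}
\end{align}

The \emph{intended contents} are $V_{t,a_t}=C_{p_t}$, with all other registers zero. They satisfy (\ref{eq:box}) and (\ref{eq:start}). They satisfy (\ref{eq:end}) when $p_T\notin\Omega_0$. For (\ref{eq:spread}) and (\ref{eq:link}) there are three cases.
\begin{itemize}
\item If $a\ne a_t$, both sides of (\ref{eq:spread}) and the right side of (\ref{eq:link}) vanish.
\item If $(a,p)=u_t$, both hold with equality.
\item If $a=a_t$ and $p\ne p_t$, the left side of (\ref{eq:spread}) counts the points where $p$ and $p_t$ agree. It is at most $\Delta$, and the right side is at least $\Delta$. The right side of (\ref{eq:link}) is at most $(1+\alpha_0)\Delta/Q-\alpha_0\le0$.
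\end{itemize}

In the other direction, the inequalities along the path force all its scores to stay close to one. The next lemma expresses this for one window. In it, $g_\nu$ stands for the score of the true pointer, and $\psi_\nu$ for the remaining mass in the same register.

\begin{lemma}\label{lem:window}
Let $\epsilon\ge0$. Let $g_\nu\in\reals$ and $\psi_\nu\ge0$ be indexed by the nodes of the tree, with $g_{\rm root}\ge1-\epsilon$. Suppose that
\begin{enumerate}
\item[(a)] $g_\nu+\psi_\nu\le1+\epsilon$ for every $\nu$;
\item[(b)] $\sum_r(g_{\nu_r}+\psi_{\nu_r})\le Rg_\nu+\Delta\psi_\nu+\epsilon$ for every internal $\nu$;
\item[(c)] $g_{\nu'}\ge g_\nu-\alpha_0\psi_\nu-\epsilon$ whenever $\nu'$ immediately follows $\nu$ in preorder.
\end{enumerate}
Then $g_\nu\ge1-A\epsilon$ for every $\nu$, where $A:=R^{3h}$.
\end{lemma}

The proof is in Appendix~\ref{app:window}.

\subsection{Folding the windows}\label{ss:fold}

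We now replace the registers by fewer variables. Each cell has a matrix $v\in\reals^{Q\times Q}$ and three scalars $c_2,c_3,c_4$. Together these form a vector $\xi\in\reals^d$, where
\begin{equation}\label{eq:d}
d=WD(Q^2+3)\le10R^{2h+4},\qquad\text{so that}\quad 4d+2\le R^{2h+5}\le\min(m,\Gamma).
\end{equation}
For a time $t$ in window $j$ and an address $a$, we use the variables of the cell $\pi_t(a)$ to define
\[
V_{t,a}=\Gamma^jv,\qquad
F_{t,a}=2\big(\Gamma^j\mu(v)-2\Gamma^{2j}c_2+\Gamma^{3j}c_3\big),\qquad
H_{t,a}=\Gamma^{4j}c_4 .
\]
These are linear in $\xi$. The \emph{folded system} has two parts. First, it contains the inequalities (\ref{eq:box})--(\ref{eq:end}), each one relaxed by adding $R\sum F_{t,a}$ to its larger side; the sum runs over the registers that appear in that inequality. Second, it contains
\begin{align}
&F_{t,a}\ge0,\qquad H_{t,a}\ge2\sigma_p(V_{t,a})-1+\tfrac\Gamma8F_{t,a} &&\text{for all $t$ and }(a,p)\in{\cal U}_t,\label{eq:cell}\\
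&c_4\ge0\ \text{ in every cell},\qquad \textstyle\sum_{\rm cells}c_4\le W\sum_{j=0}^{L-1}\Gamma^{-4j}. &&\label{eq:budget}
\end{align}
There are at most $9TDN\le n/2$ inequalities. All their coefficients are rational and at most $\Gamma^{4L}$ in absolute value.

\begin{lemma}\label{lem:fold}
Suppose that there is no failure.
\begin{enumerate}
\item[(a)] If $p_T\notin\Omega_0$, the folded system has a solution in $[0,1]^d$.
\item[(b)] If $p_T\in\Omega_0$, every $\xi\in\reals^d$ violates one of its inequalities by more than $\Gamma^{-4L}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:fold}. Let us rescale $\xi$ by $1/d$ and divide every inequality by $\Gamma^{4L+2}$. Since $d\le\Gamma$, the system becomes
\begin{equation}\label{eq:system}
q_k^T\xi\le b_k,\quad k=1,\ldots,n_0,\qquad\text{with }\|q_k\|_2\le1,\quad|b_k|\le1,\quad n_0\le n/2 .
\end{equation}
In case (a) it has a solution with $\|\xi\|_2\le1$. In case (b), every $\xi$ violates some inequality by at least $\zeta:=\Gamma^{-10L}$. We call these the \emph{feasible} and the \emph{infeasible} case. Note that $\delta\le\zeta^3$ by (\ref{eq:T}).

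\subsection{From inequalities to features}\label{ss:features}

Let $\beta=1/200$, $\kappa=\beta\zeta/4$ and $\tau_0=1-\kappa\zeta/4$. In $\reals\times\reals^d$, set
\[
\lambda=\tfrac14,\qquad y=\tfrac12(1+\beta,\,0),\qquad
x_k=\tfrac12(1-\kappa b_k,\,q_k)\ \ (k\le n_0),\qquad x_n=\tfrac12(1/\tau_0,\,0).
\]
Pad with zero rows and zero features to reach size $m\times n$. The instance is normalized. Also $\lambda_{\max}\le\frac14(1+\beta)(1+\kappa)$, so $\lambda\ge0.99\lambda_{\max}$.

Write $\theta=-\frac12(\tau,z)$. Up to a constant, the objective of (\ref{eq:dual}) is $-J/8$, with $J=(1+\beta-\tau)^2+\|z\|_2^2$. The last feature imposes $|\tau|\le\tau_0$, and the others impose
\begin{equation}\label{eq:tz}
|\tau(1-\kappa b_k)+q_k^Tz|\le1,\qquad k=1,\ldots,n_0 .
\end{equation}

\paragraph{Feasible case.}
Let $\xi$ solve (\ref{eq:system}) with $\|\xi\|_2\le1$. The point $(1,\kappa\xi)$ satisfies (\ref{eq:tz}) and has $J\le\beta^2+\kappa^2$. On the other hand, $|\tau|\le\tau_0$ forces $J\ge(\beta+\kappa\zeta/4)^2>\beta^2+2\kappa^2$. Deleting any set that contains $x_n$ therefore changes $\phi(\lambda)$, and a $\delta$-SAFE test must \emph{keep} $x_n$.

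\paragraph{Infeasible case.}
Let $(\tau,z)$ satisfy (\ref{eq:tz}) with $\tau\neq0$. Some inequality of (\ref{eq:system}) is violated by at least $\zeta$ at $\xi=z/(\kappa\tau)$. This gives $|\tau|(1+\kappa\zeta)\le1$, and hence
\begin{equation}\label{eq:tau}
|\tau|\le1-\kappa\zeta/2 .
\end{equation}
It follows that $|\theta^{\star T}x_n|\le\lambda(1-\kappa\zeta/2)/\tau_0\le\lambda-\kappa\zeta/16\le\lambda-\delta$. A $\delta$-SAFE test must \emph{remove} $x_n$.

\medskip
The optimal value also separates the two cases. In the first, the point $\tau_0(1,\kappa\xi)$ satisfies all the constraints and has $J\le(\beta+\kappa\zeta/4)^2+\kappa^2$. In the second, $J\ge(\beta+\kappa\zeta/2)^2$ by (\ref{eq:tau}). These bounds differ by at least $\kappa^2$, so the values of $\phi(\lambda)$ lie on opposite sides of a fixed interval of length $\kappa^2/8>2\delta$.

\subsection{PASS-LASSO theorem}

It remains to show that the end of the path cannot be found quickly. The usual pointer-chasing bounds do not apply directly, because our path is not uniform: its addresses are tied to earlier pointers. The following version uses only (\ref{eq:minent}).

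Fix $\pi$ and $u_1$. Consider $T-1$ players, where player $t$ knows $f_t$. In each round they speak in the order $T-1,\ldots,1$, and each broadcasts $S$ bits.

\begin{lemma}\label{lem:chase}
After $T-2$ rounds of a deterministic protocol, any function of the transcript decides whether $p_T\in\Omega_0$ correctly with probability at most
\[
\frac12+\frac1N+4TD^2\sqrt{TS/N}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:chase}. Our main result follows.

\medskip\noindent
{\bf Theorem (PASS-LASSO)} {\it There is an absolute constant $C$ with the following property. Let $m$ be sufficiently large, $m^{10}\le n\le m^{\log m}$ and $0<\delta\le m^{-60}$. Every $\delta$-SAFE test for $m\times n$ problems that uses at most $n/m^9$ bits of memory makes at least
\begin{equation}\label{eq:main}
2^{-C\sqrt{\log m\,\log\log m}}\cdot\min\big\{\sqrt m\,\log(1/\delta),\ m\big\}
\end{equation}
passes. The same is true of every procedure with this memory that estimates $\phi(\lambda)$ within $\delta$ with probability at least $2/3$. Both statements hold already on normalized instances with $\lambda=1/4\ge0.99\lambda_{\max}$.}

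\begin{proof}
Order the features of Section~\ref{ss:features} as follows. First come those arising from (\ref{eq:link}), in blocks $t=T-1,\ldots,1$. Block $t$ depends only on $\pi$ and $f_t$. Then come all the others, which depend only on $\pi$ and $u_1$.

Suppose that a procedure of either kind makes at most $T-2$ passes. By Section~\ref{ss:features} and (\ref{eq:fail}), it decides whether $p_T\in\Omega_0$ with probability at least $2/3-0.01$. Fix $\pi$, $u_1$ and its random bits so that this remains true.

The players simulate one pass in one round. Each runs the procedure on its own block and broadcasts the memory, and player $1$ also reads the remaining features. A constant number of extra bits carries the decision. For an estimate of $\phi(\lambda)$, we take the estimate to be announced at the end of the last pass. Thus Lemma~\ref{lem:chase} applies with $S\le2n/m^9\le2N/m^6$. Since $T\le m$ and $4D^2\le m$, the probability of a correct decision is at most $1/2+1/N+\sqrt{2/m}<0.6$. This is a contradiction. At least $T-1$ passes are needed, and (\ref{eq:T}) gives (\ref{eq:main}).
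\end{proof}

\section{Using the theorem}\label{sec:using}

\subsection{Sequential elimination under a memory limit}

Algorithm~1 of \citet{safe} alternates scans with small LASSO problems, and so do working-set methods. Any such scheme that ends with the solution also knows $\phi(\lambda)$. If its state fits in $n/m^9$ bits, it therefore needs (\ref{eq:main}) scans on our instances, whose entries are rationals with $O(\log(1/\delta))$ bits. This holds for every choice of safe regions, intermediate penalties and inner solver.

The memory allowed is large. For $n=m^c$ it is $n^{1-9/c}$ bits, which can exceed any fixed power of $m$. Nor does a large penalty help in the worst case: the difficulty is already present at $0.99\lambda_{\max}$.

\subsection{Features distributed over machines}

SAFE tests can be run in parallel on separate groups of features. Suppose that the features are divided among $m$ machines. Each machine has unlimited access to its own features, and in every round all machines simultaneously broadcast $n/m^9$ bits. Give block $t$ to machine $t$, and the remaining features to machine $1$. A simultaneous round is a special case of a round in Lemma~\ref{lem:chase}. The proof of the theorem then shows that (\ref{eq:main}) is also a lower bound on the number of rounds; one extra round announces the decision.

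\section{Extension to linear problems}\label{sec:general}

Both extensions rest on one fact from Section~\ref{ss:features}. Consider the maximum $\tau^\star$ of $\tau$ subject to (\ref{eq:tz}) and $\|(\tau,z)\|_\infty\le1$. It equals $1$ in the feasible case. In the infeasible case it is at most $1-\kappa\zeta/2<1-2\delta$.

\subsection{Linear programming}

The problem defining $\tau^\star$ is a linear program with at most $m$ variables and $2n$ constraints. Its objective has unit norm. Its feasible set contains the ball of radius $1/2$ about the origin, and lies in the ball of radius $\sqrt m$.

\subsection{Sparse support vector machine}

For data points $z_i$ and labels $y_i=\pm1$, this problem is
\[
\min_{w,v}\ \sum_i\big(1-y_i(z_i^Tw+v)\big)_++\lambda\|w\|_1 .
\]
Its features are $x_k=(y_iz_i(k))_i$. Its dual maximizes $\ones^T\vartheta$ subject to $0\le\vartheta\le\ones$, $y^T\vartheta=0$ and $|x_k^T\vartheta|\le\lambda$ for all $k$.

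Take $2d+1$ positive observations, with dual variables $(\tau,\vartheta^+,\vartheta^-)\in\reals\times\reals^d\times\reals^d$. Take also $2d+1$ negative observations on which all features vanish. By (\ref{eq:d}), there are at most $m$ observations. Let $\lambda=1/4$. On the positive observations use the features $\frac14(1-\kappa b_k,q_k,-q_k)$ for $k\le n_0$, together with $\frac14(0,\mathbf e_i,\mathbf e_i)$ for the $d$ coordinate vectors $\mathbf e_i$.

With $z=\vartheta^+-\vartheta^-$, the feature constraints are (\ref{eq:tz}) and $\vartheta^++\vartheta^-\le\ones$. The equation $y^T\vartheta=0$ can always be met, and it makes the objective equal to $2(\tau+\ones^T(\vartheta^++\vartheta^-))$. Any $z\in[-1,1]^d$ is obtained from $\vartheta^\pm=(\ones\pm z)/2$. The optimal value is therefore $2(d+\tau^\star)$.

\subsection{PASS-LP theorem}

In both problems, an estimate of the optimal value within $\delta$ separates the feasible case from the infeasible one. The proof of the PASS-LASSO theorem thus gives the following.

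\medskip\noindent
{\bf Theorem (PASS-LP)} {\it Let $m,n,\delta$ be as in the PASS-LASSO theorem. Consider a procedure with at most $n/m^9$ bits of memory that estimates the optimal value within $\delta$, with probability at least $2/3$. It needs (\ref{eq:main}) passes for each of the following problems:
\begin{enumerate}
\item[(a)] linear programs with at most $m$ variables and $2n$ constraints, read one constraint at a time, whose objective has unit norm and whose feasible set lies between the balls of radii $1/2$ and $\sqrt m$ about the origin;
\item[(b)] sparse support vector machines with at most $m$ observations and $n$ features, read one feature at a time, with $\|x_k\|_2\le1$ and $\lambda=1/4$.
\end{enumerate}}

\subsection{Comparison with upper bounds}

\citet[Theorem~1.1]{liu} treat linear programs in $m$ variables with a unit objective, whose feasible set contains a known ball of radius $r_0$ and lies in a ball of radius $r_1$. They reach accuracy $\delta$ in $\widetilde O(\sqrt m\log(nr_1^2/(r_0\delta)))$ passes, storing $\widetilde O(m^2)$ numbers. \citet[Result~1]{akz} solve linear programs exactly in $O(m\log n)$ passes, storing $\mathrm{poly}(m,\log n)$ numbers.

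Consider problem (a) when the entries and $\delta$ have $\mathrm{poly}(m)$ bits. For every memory size between a fixed polynomial in $m$ and $n/m^9$, the optimal number of passes is then
\[
m^{\pm o(1)}\cdot\min\{\sqrt m\log(1/\delta),\,m\}.
\]
In particular, for no constant $c>0$ can a procedure with such memory run in $\widetilde O(m^{1/2-c}\log(1/\delta))$ passes, or in $\widetilde O(\sqrt m\,\log^{1-c}(1/\delta))$ passes. This covers every interior-point method whose iterations take polylogarithmically many passes within this memory, whatever its barrier or step rule.

The same two methods apply to the LASSO dual (\ref{eq:dual}). It is an LP-type problem in $m$ variables, and its quadratic objective adds one standard term to the barrier. Once the duality gap is at most $\delta^2/16$, the ball test of \citet{gap} is $\delta$-SAFE. We quote these upper bounds for comparison and do not reprove them. We do not know whether the factor $m^{o(1)}$ in (\ref{eq:main}) can be made polylogarithmic.

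\appendix

\section{Loss of precision in one window}\label{app:window}

We prove Lemma~\ref{lem:window}. Append a fictitious node at the end of the preorder, and give it the value of $g$ for which (c) holds with equality. Let $\nu^+$ denote the first node after the subtree of $\nu$.

\paragraph{Crossing a subtree.}
We claim that if the subtree of $\nu$ has height $s$, then
\begin{equation}\label{eq:cross}
g_{\nu^+}\ge g_\nu-\alpha_s\psi_\nu-(4R)^s\epsilon .
\end{equation}
For $s=0$ this is (c). For $s\ge1$, put $\alpha=\alpha_{s-1}$, $K=(4R)^{s-1}$, and
\[
Z=\sum_r\psi_{\nu_r},\qquad B=\alpha_0\psi_\nu+\alpha Z+(1+RK)\epsilon .
\]
Apply (c) at $\nu$, and then the induction hypothesis to the children in turn. Since $\psi\ge0$, each of $g_{\nu_0},\ldots,g_{\nu_{R-1}},g_{\nu^+}$ is at least $g_\nu-B$. Substituting this in (b) gives $Z\le\Delta\psi_\nu+RB+\epsilon$. We insert this bound in the definition of $B$ and use $\alpha R\le1/2$:
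\[
B\le2(\alpha_0+\alpha\Delta)\psi_\nu+2(2+RK)\epsilon\le4\Delta\alpha\,\psi_\nu+4RK\epsilon .
\]
This proves (\ref{eq:cross}).

\paragraph{Reaching a node.}
Every node is reached from the root in at most $hR$ moves, each going to a first child or to the next sibling. Consider one such move, from $\nu$ to $\nu'$. By (a), $\psi_\nu\le1-g_\nu+\epsilon$. Since $\alpha_s\le1/(2R)$, either (c) or (\ref{eq:cross}) gives
\[
1-g_{\nu'}\le\Big(1+\frac1{2R}\Big)(1-g_\nu)+2(4R)^h\epsilon .
\]
Consequently, for every node,
\[
1-g_\nu\le2^h\big(1+2hR(4R)^h\big)\epsilon\le24^hR^{h+1}\epsilon\le R^{3h}\epsilon .\qquad\square
\]

\section{Analysis of the folded system}\label{app:fold}

We prove Lemma~\ref{lem:fold}. Recall that the cells $\pi_t(a_t)$ are distinct.

\subsection{The feasible case}

For each time $t$, in window $i$, fill the cell $\pi_t(a_t)$ with
\[
v=\Gamma^{-i}C_{p_t},\qquad(c_2,c_3,c_4)=(\Gamma^{-2i},\Gamma^{-3i},\Gamma^{-4i}).
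\]
Set all other variables to zero. Then $\xi\in[0,1]^d$ and (\ref{eq:budget}) holds. Every register, say of window $j$, now has the form
\[
V=\omega C,\qquad F=2\omega(\omega-1)^2,\qquad H=\omega^4,
\]
for some codeword $C$. Here $\omega=0$ if its cell is empty, and $\omega=\Gamma^{j-i}$ if its cell was filled by window $i$.

If $\omega\in\{0,1\}$, the register has its intended contents, because each $\pi_t$ is injective; moreover $F=0$. Otherwise its intended contents are zero, and $F\ge\omega$ because $\Gamma\ge4$. Replacing zero by $\omega C$ changes the slack of any of (\ref{eq:box})--(\ref{eq:end}) by at most $R\omega\le RF$. The intended contents satisfy those inequalities, so the relaxed versions hold.

For (\ref{eq:cell}), we have $F\ge0$ and $\sigma_p(V)\le\omega$. It is enough to check that
\[
\omega^4\ge2\omega-1+\tfrac\Gamma4\,\omega(\omega-1)^2 .
\]
This is an equality for $\omega=1$. For $0\le\omega\le1/\Gamma$, the right side is at most $2/\Gamma-3/4<0$. For $\omega\ge\Gamma$, it is at most $2\omega+\omega^4/4\le\omega^4$.

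\subsection{The infeasible case}

Suppose that $p_T\in\Omega_0$, and that $\xi$ violates no inequality by more than $\gamma:=\Gamma^{-4L}$. Along the path, write $g_t=\sigma_{p_t}(V_{t,a_t})$, $\mu_t=\mu(V_{t,a_t})$, $F_t=F_{t,a_t}$ and $H_t=H_{t,a_t}$. With $t$ ranging over window $j$, define
\[
E_j=\max_t\,(1-g_t)_+,\qquad\Phi_j=\sum_t(F_t+\gamma),\qquad e_j=\gamma+R\Phi_j ,
\]
and set $E_{-1}=e_{-1}=0$. Every term of $\Phi_j$ is nonnegative. So an unrelaxed inequality (\ref{eq:box})--(\ref{eq:end}) that involves only path registers of window $j$ holds up to an error $e_j$. The link from window $j-1$ to window $j$ holds up to $e_{j-1}+e_j$. For a sequence indexed by windows, we use a bar for the weighted sum: $\bar E=\sum_{j=0}^{L-1}\Gamma^{-4j}E_j$, and likewise $\bar\Phi$ and $\bar e$.

\paragraph{Bounding the errors by the relaxations.}
In window $j$, put $\psi_t=\mu_t-g_t+e_j$, which is nonnegative by (\ref{eq:box}). Conditions (a), (b), (c) of Lemma~\ref{lem:window} follow from (\ref{eq:box}), (\ref{eq:spread}), (\ref{eq:link}), with errors $2e_j$, $(R+1)e_j$, $e_j$ respectively.

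At the root of window $0$ we have $1-g_1\le e_0$, by (\ref{eq:start}). For $j\ge1$, the last time $t$ of window $j-1$ has $\mu_t-g_t\le E_{j-1}+e_{j-1}$. Hence (\ref{eq:link}) gives $1-g_{t+1}\le2E_{j-1}+2e_{j-1}+e_j$. Lemma~\ref{lem:window} therefore applies with $\epsilon=2R(E_{j-1}+e_{j-1}+e_j)$, and yields
\[
E_j\le2AR\,(E_{j-1}+e_{j-1}+e_j).
\]
Taking weighted sums gives $\bar E\le2AR(\Gamma^{-4}\bar E+2\bar e)$. Since $2AR\Gamma^{-4}\le1/2$,
\begin{equation}\label{eq:Ebar}
\bar E\le8AR\,\bar e,\qquad\text{where}\quad\bar e\le2\gamma+R\bar\Phi .
\end{equation}

\paragraph{Bounding the relaxations by the errors.}
For $t$ in window $j$, (\ref{eq:cell}) gives
\[
H_t\ge1-2E_j+\tfrac\Gamma8(F_t+\gamma)-\big(\tfrac\Gamma8+1\big)\gamma .
\]
Multiply by $\Gamma^{-4j}$ and sum over all $t$. The left side becomes the sum of $c_4$ over the cells of the path. By (\ref{eq:budget}), this is at most $W\sum_j\Gamma^{-4j}+(WD+1)\gamma$. The term $W\sum_j\Gamma^{-4j}$ cancels, and we are left with
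\[
\tfrac\Gamma8\bar\Phi\le2W\bar E+2W\big(\tfrac\Gamma8+1\big)\gamma+(WD+1)\gamma .
\]
As $\Gamma\ge16D$, this implies
\begin{equation}\label{eq:Phibar}
\bar\Phi\le\frac{16W}\Gamma\bar E+4W\gamma .
\end{equation}

\paragraph{Conclusion.}
Our choice of $\Gamma$ satisfies $\Gamma\ge256AR^2W$. Combining (\ref{eq:Ebar}) and (\ref{eq:Phibar}) gives $\bar E\le\frac12\bar E+48AR^2W\gamma$, so $\bar E\le\Gamma\gamma/2$. Then $\bar\Phi\le12W\gamma$, and $\bar e\le14RW\gamma\le\Gamma\gamma/2$. For the last window we obtain
\[
E_{L-1}+e_{L-1}\le\Gamma^{4(L-1)}\cdot\Gamma\gamma=\Gamma^{-3}<\tfrac12 .
\]
But (\ref{eq:end}) gives $1-E_{L-1}\le g_T\le\frac12+e_{L-1}$. This is a contradiction. \hfill$\square$

\section{Following a planted path}\label{app:chase}

We prove Lemma~\ref{lem:chase}. Let $U=(u_1,\ldots,u_T)$. For $0\le i\le T-1$, define a law $\PP_i$ as follows. The path $U$ has its original distribution. The functions $f_1,\ldots,f_i$ are drawn as before, subject to $f_t(u_t)=u_{t+1}$. The other functions are uniform, with no condition. The true law is $\PP_{T-1}$.

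Extend the protocol arbitrarily to $T-1$ rounds. For $1\le i\le T-1$, let $\Sigma_i$ be the transcript just before player $i$ speaks in round $i$. Let $\eta_i$ be the total variation distance between the laws of $(U,\Sigma_i)$ under $\PP_i$ and $\PP_{i-1}$. Player $1$ has not spoken in $\Sigma_1$, so $\eta_1=0$.

\paragraph{A likelihood ratio.}
Fix $i\ge2$. Let ${\cal A}$ be the set of functions ${\cal U}_i\to{\cal U}_{i+1}$ that are consistent with the messages of player $i$ in $\Sigma_i$. Define
\[
\rho(u,u')=|{\cal U}_{i+1}|\cdot\frac{|\{f\in{\cal A}:f(u)=u'\}|}{|{\cal A}|}.
\]
The density of $\PP_i$ with respect to $\PP_{i-1}$ is $|{\cal U}_{i+1}|$ times the indicator of the event $f_i(u_i)=u_{i+1}$. Under $\PP_{i-1}$, the function $f_i$ is uniform and independent of $U$ and of the other functions. Given $(U,\Sigma_i)$, it is therefore uniform on ${\cal A}$. So the likelihood ratio of $(U,\Sigma_i)$ is $\rho(u_i,u_{i+1})$, and
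\[
\eta_i=\EE_{i-1}Y,\qquad Y:=(1-\rho(u_i,u_{i+1}))_+\in[0,1].
\]
Player $i$ speaks before player $i-1$ in every round. Hence all the messages of player $i$ in $\Sigma_i$ already appear in $\Sigma_{i-1}$, and $Y$ is a function of $(U,\Sigma_{i-1})$. It follows that
\begin{equation}\label{eq:eta}
\eta_i\le\eta_{i-1}+\EE_{i-2}Y .
\end{equation}

\paragraph{Bounding the increment.}
Under $\PP_{i-2}$, the transcript is independent of $(u_i,u_{i+1})$ given $u_1,\ldots,u_{i-1}$. By (\ref{eq:minent}), each value of this pair has conditional probability at most $4/N^2\le4D^2/(|{\cal U}_i|\,|{\cal U}_{i+1}|)$. Thus $\EE_{i-2}Y\le4D^2\,\EE_{i-2}\widehat Y$, where $\widehat Y$ is the average of $(1-\rho(u,u'))_+$ over all pairs $(u,u')$.

Let $f$ be uniform on ${\cal A}$. Then $\widehat Y$ is the average over $u$ of the total variation distance between $f(u)$ and the uniform law. Let $\varpi$ be the fraction of all functions that lie in ${\cal A}$. By subadditivity of entropy, the relative entropies of the values $f(u)$ with respect to the uniform law sum to at most $\ln(1/\varpi)$. Pinsker's inequality and concavity give
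\[
\widehat Y\le\sqrt{\ln(1/\varpi)/(2|{\cal U}_i|)} .
\]
When the other functions are fixed, the possible sets ${\cal A}$ partition the choices of $f_i$ into at most $2^{TS}$ classes. Under $\PP_{i-2}$, the function $f_i$ is uniform and independent of the others. Hence $\EE_{i-2}\ln(1/\varpi)\le TS\ln2$, and $\EE_{i-2}Y\le4D^2\sqrt{TS/N}$. Summing (\ref{eq:eta}) gives
\[
\eta_{T-1}\le4TD^2\sqrt{TS/N}.
\]

\paragraph{The last pointer.}
The transcript $\Sigma_{T-1}$ consists of exactly the first $T-2$ rounds. Under $\PP_{T-2}$, the pointer $p_T$ is uniform and independent of it. Any decision is then correct with probability at most $\lceil N/2\rceil/N\le1/2+1/N$. Passing to $\PP_{T-1}$ adds at most $\eta_{T-1}$. \hfill$\square$

\end{document}
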